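# Qualitative robustness and affine equivariance: which laws are ill posed?

Claude

*Autonomous unpublished manuscript*

**Abstract:** For every law on $\mathbb R^d$, $d\ge2$, we determine the infimum of the bias that affine equivariant location estimators retain under vanishing perturbations. At the standard Cauchy law on a line it is $(\log d)/\pi$. No such estimator is both consistent and qualitatively robust at a law with a density on a proper affine subspace of positive dimension, whereas at every purely atomic law with a finite mean some estimator is.

*AMS 2000 subject classifications:* Primary 62F35, 62H12; secondary 60E05, 60B10.
*Keywords and phrases:* qualitative robustness, affine equivariance, Tukey median, mixability.

## 1. Equivariant robustness

Following Hampel [9], a procedure $t=(t_n)$, computed from $n$ independent, identically distributed observations, is *qualitatively robust* at a law $P$ if for every $\epsilon>0$ there are $\delta>0$ and $N$ such that
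$$\rho(P,Q)<\delta\ \text{ and }\ n\ge N\quad\text{imply}\quad \rho(\mathcal L_P(t_n),\mathcal L_Q(t_n))<\epsilon .$$
Here $\rho$ is the Prokhorov metric. Mizera [11] proved this property for every *lawful version* (a possibly randomized selection) of a set-valued functional weakly continuous at $P$, and compared it with well-posedness in the sense of Hadamard.

His leading example, the median, fails at a law with two equal atoms. The fault lies with the median, since a trimmed mean is robust there and everywhere else. The estimator that prompted his note, the Tukey median, also fails at some laws. We ask whether the fault is again the estimator's, or whether there are laws at which every estimator with the same equivariance must fail.

Throughout, $d\ge2$. A procedure consists of Borel measurable, possibly randomized, estimators with values in $\mathbb R^d$, defined for all data in $\mathbb R^d$. It is *equivariant* if $t_n(Ax_1,\dots,Ax_n)$ is distributed as $At_n(x_1,\dots,x_n)$ for every invertible affine map $A$. We write $AQ$ for the image of $Q$ under $A$. The affine hull of the support of $Q$ is $\operatorname{aff}Q$, and its dimension is $\dim Q$.

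**Definition 1.** A law $P$ is *well posed at* $\theta\in\mathbb R^d$ if some equivariant procedure is qualitatively robust at $P$ and converges in probability to $\theta$ under $P$. It is *ill posed* if it is well posed at no $\theta$.

The convergence requirement excludes procedures such as $t_n=x_1$. It is imposed at $P$ only, and no representation by a functional is assumed.

For an example, let $P$ be the standard normal law on the horizontal axis of the plane. Its Tukey median, the point of maximal halfspace depth, is unique and equals the origin. Let $X$ be standard normal and $m=\Phi^{-1}(1/3)$. Put $Y=0$ if $X\le m$, and otherwise $Y=\pm(X-m)$ with an independent fair sign. For $s>0$, the law of $(X,sY)$ puts mass $1/3$ on each of three rays issuing from $(m,0)$. Every closed halfplane containing this point contains a whole ray. Every other point lies in a closed halfplane that meets only one ray and misses an initial piece of it. So the Tukey median is $(m,0)$ for all $s>0$, although these laws converge to $P$ as $s\to0$. The sample Tukey median converges to the population one when the latter is unique, and hence it is not qualitatively robust at $P$.

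The example also shows what robustness at a degenerate law means in practice. If $k$ of the variables follow a model and the others are arbitrary, a change of units brings the joint law as close as we wish to a $k$-dimensional one. An equivariant procedure that is robust there must be immune to the other variables.

Two relevant facts are known. First, every law with $\dim P=d$ is well posed. The location functional based on the Student likelihood with $\nu>1$ degrees of freedom is weakly continuous on the open set of laws giving mass less than $(\nu+q)/(\nu+d)$ to each affine subspace of dimension $q<d$; see Dudley, Sidenko and Wang [7]. This set contains $P$ for large $\nu$, and the sample mean can be used outside it.

Second, Dudley [6, Theorem 4], building on Obenchain [13], showed that no equivariant location functional is weakly continuous at all laws. His argument uses continuity at all degenerate empirical laws simultaneously, and it does not single out a bad law. We shall see that each of the laws it uses is in fact well posed.

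## 2. Flat couplings

It helps to measure by how much a procedure fails.

**Definition 2.** The *residual bias* $\beta(t,P,\theta)$ is the infimum of those $b>0$ for which the following holds: for every $\eta>0$ there are $\delta>0$ and $N$ such that
$$\mathbb P_Q[\,|t_n-\theta|>b\,]\le\eta\quad\text{whenever }\rho(P,Q)<\delta\text{ and }n\ge N .$$
The *breakdown point* $\epsilon^*(t,P)$ is, as in [9], the supremum of those $\delta\le1$ for which there is $B$ with $\mathbb P_Q[|t_n|>B]\to0$ whenever $\rho(P,Q)<\delta$.

By the triangle inequality for $\rho$, we have $\beta(t,P,\theta)=0$ exactly when $t$ is qualitatively robust at $P$ and converges to $\theta$ under $P$.

Let $\mathcal G$ be the set of laws $\mu$ on $(\mathbb R^d)^{d+1}$ with $\dim\mu\le d$, and denote their marginals by $\mu_0,\dots,\mu_d$. The members of $\mathcal G$ whose marginals all equal $P$ are the *flat couplings* of $P$, and they form the set $\mathcal G(P)$. Put
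$$\kappa(P,\theta)=\sup_{\mu\in\mathcal G(P)}\ \min_{y\in\operatorname{aff}\mu}\ \max_{0\le i\le d}|y_i-\theta| . \tag{1}$$
This function is convex in $\theta$. For a centrally symmetric $P$ it is therefore smallest at the center.

A *modulus* is a nondecreasing, right-continuous function $\omega:[0,\infty)\to[0,\infty]$. It is *admissible* for $(P,\theta)$ if for every $\mu\in\mathcal G$ there is $y\in\operatorname{aff}\mu$ with
$$|y_i-\theta|\le\omega(\rho(P,\mu_i)),\qquad i=0,\dots,d. \tag{2}$$

**Theorem 1.** *Let $P$ be any law on $\mathbb R^d$ and let $\theta\in\mathbb R^d$.*

*(i) The infimum of $\beta(t,P,\theta)$ over all equivariant procedures equals $\kappa(P,\theta)$, which is finite.*

*(ii) The law $P$ is well posed at $\theta$ if and only if some admissible modulus has $\omega(0)=0$.*

The procedures needed for this theorem come from the set-valued functional
$$T_\omega(Q)=\{z\in\operatorname{aff}Q:\ |Az-\theta|\le\omega(\rho(P,AQ))\text{ for all affine }A:\mathbb R^d\to\mathbb R^d\}, \tag{3}$$
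in which singular maps $A$ are included.

**Proposition 1.** *If $\omega$ is admissible, then $T_\omega(Q)$ is nonempty for every $Q$. Moreover, $T_\omega$ has a nonrandomized, permutation invariant, equivariant lawful version $t$, which satisfies $\beta(t,P,\theta)\le\omega(0)$, and $\epsilon^*(t,P)\ge s$ whenever $s\le 1$ and $\omega(s)<\infty$.*

The mean of a law lies in its affine hull. Applying this to flat couplings gives the following.

**Corollary 1.** *If $P$ has a finite mean $\theta$, then $\kappa(P,\theta)=0$.*

Whether a zero infimum is attained depends on the local structure of $P$.

**Theorem 2.** *A purely atomic law $P$ is well posed at $\theta$ if and only if $\kappa(P,\theta)=0$. In that case some admissible modulus equals $Cs$ for all small $s$, with a constant $C$. In particular, every purely atomic law with a finite mean is well posed.*

Let $P_h$ be the translate of $P$ by $h$, and put $\|P-Q\|=\sup_E|P(E)-Q(E)|$.

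**Theorem 3.** *Suppose that $k=\dim P$ satisfies $0<k<d$, and that $P$ has a density with respect to Lebesgue measure on $\operatorname{aff}P$. Then $P$ is ill posed. Moreover, for every equivariant $t$, every $\theta$ and every vector $h$ parallel to $\operatorname{aff}P$,*
$$\|P-P_h\|<(d-k)\,\epsilon^*(t,P)\quad\text{implies}\quad\beta(t,P,\theta)\ge|h|/2 .$$

Thus a Poisson law on a line is well posed, while a normal law on a line is not. At the normal law the residual bias can be made arbitrarily small, but only by letting the breakdown point tend to zero. The next theorem gives cases in which this tradeoff is exact.

**Theorem 4.** *Let $P$ be carried by a line and have there a unimodal density symmetric about $\theta$. Let $F$ be the distribution function of the signed distance from $\theta$, and let $0<\epsilon\le1/(d+1)$.*

*(i) Every equivariant procedure with $\epsilon^*(t,P)\ge\epsilon$ satisfies*
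$$\beta(t,P,\theta)\ge F^{-1}\Bigl(\frac{1+(d-1)\epsilon}{2}\Bigr).$$

*(ii) For $\epsilon=1/(d+1)$, every equivariant lawful version of the Tukey median has $\epsilon^*(t,P)\ge\epsilon$ and attains this bound.*

*(iii) If $d=2$ and $\epsilon<1/3$, the infimum of $\beta(t,P,\theta)$ over the procedures in (i) is $\max\{\kappa(P,\theta),F^{-1}((1+\epsilon)/2)\}$.*

So the Tukey median is not at fault in our example. Its jump $\Phi^{-1}(2/3)$ is the smallest possible for an equivariant procedure with breakdown point at least $1/3$.

When the mean does not exist, giving up the breakdown point may not help.

**Theorem 5.** *If $P$ is the standard Cauchy law on a line in $\mathbb R^d$, with center $\theta$, then $\kappa(P,\theta)=(\log d)/\pi$.*

For comparison, Theorem 4 shows that the residual bias of the Tukey median at this law is $\cot(\pi/(d+1))$, which grows linearly in $d$.

For multivariate laws, heavy tails have this effect only if the codimension is large enough. Call $P$ *elliptical of dimension $k\ge1$ with center $\theta$* if it is the image of an orthogonally invariant law on $\mathbb R^k$, other than a point mass, under an injective affine map sending $0$ to $\theta$. The Student laws arise in this way from densities proportional to $(1+|x|^2/\nu)^{-(k+\nu)/2}$. Define
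$$d(k)=k-1+\min\{a+e:\ a\ge2,\ e\ge0\text{ integers},\ ae\ge k-1\}. \tag{4}$$
Explicitly, $d(1)=2$, $d(2)=4$, and $d(k)=k-1+\lceil2\sqrt{k-1}\,\rceil$ for $k\ge3$.

**Theorem 6.** *Let $P$ be an elliptical law of dimension $k$ in $\mathbb R^d$, with center $\theta$.*

*(i) If $d<d(k)$, then $\kappa(P,\theta)=0$.*

*(ii) If $d\ge d(k)$ and $P$ is a Student law with $0<\nu\le1$, then $\kappa(P,\theta)>0$.*

For instance, the residual bias at a ten-dimensional Cauchy law can be made arbitrarily small in $\mathbb R^{14}$, but not in $\mathbb R^{15}$.

## 3. Proofs

An affine map sends the affine hull of a law onto the affine hull of its image. A law of dimension at most $d$ with fewer than $d+1$ components is regarded as a member of $\mathcal G$ by repeating a component. We write $\mathbb Q_n$ for the empirical law of a sample from $Q$. Lemma 4 of [11] states that for all $\alpha,\eta>0$ there are $\delta>0$ and $N$ such that
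$$\mathbb P_Q[\rho(P,\mathbb Q_n)>\alpha]<\eta\quad\text{whenever }\rho(P,Q)<\delta\text{ and }n\ge N. \tag{5}$$

Given $t$, $P$ and $\theta$, call $(b,\delta)$ a *guarantee* if, for each $Q$ with $\rho(P,Q)<\delta$, we have $\mathbb P_Q[|t_n-\theta|>b]\le1/(2d+3)$ for all large $n$. Every $b>\beta(t,P,\theta)$ occurs in some guarantee, and so does every positive $\delta<\epsilon^*(t,P)$.

**Lemma 1.** *Let $t$ be equivariant and $\mu\in\mathcal G$. Suppose that for each $i$ in a set $I\subseteq\{0,\dots,d\}$ we have a guarantee $(b_i,\delta_i)$ with $\rho(P,\mu_i)<\delta_i$. Then some $y\in\operatorname{aff}\mu$ satisfies $|y_i-\theta|\le b_i$ for all $i\in I$.*

*Proof.* Since $\dim\mu\le d$, there is an affine surjection $A=(A_0,\dots,A_d)$ from $\mathbb R^d$ onto $\operatorname{aff}\mu$. Let $Q$ be the image of $\mu$ under an affine right inverse of $A$, so that $A_iQ=\mu_i$.

Put $A_i^\pm z=A_iz\pm sz$. For small $s>0$ these maps are invertible and $\rho(P,A_i^\pm Q)<\delta_i$ for $i\in I$. By equivariance, for large $n$,
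$$\mathbb P_Q[|A_i^\pm t_n-\theta|>b_i]=\mathbb P_{A_i^\pm Q}[|t_n-\theta|>b_i]\le\frac1{2d+3}.$$
There are at most $2d+2$ such events, so some value $z$ of $t_n$ avoids them all. As $A_iz$ is the midpoint of $A_i^+z$ and $A_i^-z$, the point $y=Az$ has the required property. □

**Lemma 2.** *Let $\mu^m\in\mathcal G$, and suppose that all marginals of $\mu^m$ converge weakly to $P$. Then a subsequence converges to some $\mu\in\mathcal G(P)$. Along it, every point of $\operatorname{aff}\mu$ is a limit of points of $\operatorname{aff}\mu^m$.*

*Proof.* The sequence is tight, so a subsequence has a limit $\mu$, with marginals $P$. Every support point of $\mu$ is a limit of support points of $\mu^m$. Taking affine combinations gives the last assertion. Affine independence persists under small perturbations, so $\dim\mu\le d$. □

**Proof of Proposition 1.** Fix $Q$, and let $C_A$ be the closed convex subset of $\operatorname{aff}Q$ defined by the inequality in (3) for one map $A$. For any $A_0,\dots,A_d$, the law $(A_0,\dots,A_d)Q$ belongs to $\mathcal G$. By admissibility, $C_{A_0},\dots,C_{A_d}$ have a common point. By Helly's theorem, so does any finite family of the sets $C_A$.

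Only maps with a finite bound in (3) matter. Let $K$ be the space of directions of $\operatorname{aff}Q$ annihilated by the linear parts of all these maps. Finitely many of the maps already determine $K$, and the intersection of their sets $C_A$ is compact modulo $K$. Every $C_A$ is invariant under translation by $K$. Hence the full intersection $T_\omega(Q)$ is nonempty. It is clear from (3) that $T_\omega(GQ)=GT_\omega(Q)$ for every invertible affine $G$.

For data $x=(x_1,\dots,x_n)$ with empirical law $\Delta_x$, put
$$W(x)=\Bigl\{w\in\mathbb R^n:\ \sum_jw_j=1,\ \sum_jw_jx_j\in T_\omega(\Delta_x)\Bigr\}.$$
This set is nonempty, closed and convex, and it is unchanged by invertible affine transformations of the data. Let $w(x)$ be its element of least Euclidean norm, and set $t_n(x)=\sum_jw_j(x)x_j$. This estimator is equivariant and permutation invariant.

The function $\omega$ is upper semicontinuous and $x\mapsto\rho(P,A\Delta_x)$ is continuous, so $W$ has a closed graph. Hence $x\mapsto|w(x)|$ is lower semicontinuous. The graph of $w$ is therefore Borel, and so is $w$.

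Taking the identity for $A$ in (3) gives $|t_n-\theta|\le\omega(\rho(P,\mathbb Q_n))$. The bound on $\beta$ follows from (5) and right continuity. The bound on $\epsilon^*$ follows because $\mathbb Q_n\to Q$ almost surely. □

**Proof of Theorem 1.** (i) Lemma 1 gives $\beta(t,P,\theta)\ge\kappa(P,\theta)$ for every equivariant $t$. Lemma 2, applied to a maximizing sequence in (1), shows that $\kappa(P,\theta)$ is finite.

Let $b>\kappa(P,\theta)$. By Lemma 2 and an argument by contradiction, there is $s>0$ with the following property:
$$\mu\in\mathcal G\ \text{ and }\ \max_i\rho(P,\mu_i)<s\quad\text{imply}\quad\max_i|y_i-\theta|\le b\ \text{ for some }y\in\operatorname{aff}\mu. \tag{6}$$
Let $\omega=b$ on $[0,s)$ and $\omega=\infty$ elsewhere. In checking (2) we may discard the components with $\rho(P,\mu_i)\ge s$, so $\omega$ is admissible by (6). Proposition 1 now gives a procedure with $\beta\le b$.

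(ii) Sufficiency follows from Proposition 1. Conversely, if $\beta(t,P,\theta)=0$, there are guarantees $(1/j,\delta_j)$ with $\delta_j$ strictly decreasing to zero. Put $\omega(0)=0$, $\omega=1/j$ on $[\delta_{j+1},\delta_j)$, and $\omega=\infty$ on $[\delta_1,\infty)$.

Given $\mu\in\mathcal G$, apply Lemma 1 to $I=\{i:\rho(P,\mu_i)<\delta_1\}$. Use the guarantee $(1/j,\delta_j)$ if $\delta_{j+1}\le\rho(P,\mu_i)<\delta_j$, and the guarantee $(1/l,\delta_l)$ if $\mu_i=P$. As $l\to\infty$, the resulting points $(y_i)_{i\in I}$ stay bounded in a projection of $\operatorname{aff}\mu$. That projection is an affine subspace, hence closed, and a limit point yields (2). □

**Proof of Theorem 2.** Necessity follows from Theorem 1(i). Suppose that $\kappa(P,\theta)=0$. Let $\omega_m(s)=ms$ for $s<1/m$ and $\omega_m(s)=\infty$ otherwise. It suffices to show that some $\omega_m$ is admissible.

Suppose that none is. After discarding components as above, we obtain $\mu^m\in\mathcal G$ with $r_i^m=\rho(P,\mu_i^m)<1/m$ for all $i$, such that
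$$\text{no }y\in\operatorname{aff}\mu^m\text{ satisfies }|y_i-\theta|\le mr_i^m\text{ for all }i. \tag{7}$$
By Lemma 2 we may assume that $\mu^m\to\mu\in\mathcal G(P)$.

By Strassen's theorem [5, Section 11.6], two laws at Prokhorov distance $r$ have a coupling with $\mathbb P[|X-Y|>r]\le r$. Gluing such couplings gives $Y^m$ with law $\mu^m$, and $X_0^m,\dots,X_d^m$ each with law $P$, such that
$$E_m=\{|X_i^m-Y_i^m|\le r_i^m\text{ for all }i\}$$
has probability tending to one. Consequently $X^m$ converges in law to $\mu$.

Let $S$ be the set of atoms of $P$. The laws of $X^m$ are carried by the countable set $S^{d+1}$. Their marginals are fixed, so they are uniformly close to being carried by finite subsets of it. Along a further subsequence they therefore converge in total variation, and the limit must be $\mu$.

Since $\kappa(P,\theta)=0$, the point $(\theta,\dots,\theta)$ is a finite affine combination $\sum_l\lambda_lx^l$ of atoms of $\mu$. For large $m$, each event $E_m\cap\{X^m=x^l\}$ has positive probability. So there are points $y^l\in\operatorname{aff}\mu^m$ with $|y_i^l-x_i^l|\le r_i^m$ for all $i$. Then $y=\sum_l\lambda_ly^l$ lies in $\operatorname{aff}\mu^m$ and satisfies $|y_i-\theta|\le r_i^m\sum_l|\lambda_l|$. This contradicts (7) for large $m$. □

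**Proof of Theorem 3.** Let $t$ be equivariant, let $(b,\delta')$ and $(B,\delta)$ be guarantees, and let $h\ne0$ be parallel to $\operatorname{aff}P$. We show that
$$\|P-P_h\|<(d-k)\delta\quad\text{implies}\quad|h|\le2b. \tag{8}$$

Let $f$ and $f_h$ be the densities of $P$ and $P_h$, and put $g=\min(f,f_h)$. Couple $X+h$, with density $f_h$, and $X'$, with density $f$, as follows. On the common part $g$, let them be equal. The remainders $f_h-g$ and $f-g$ have equal integrals over almost every line parallel to $h$, so we can couple them independently within each such line. Then $X$ and $X'$ both have law $P$, and
$$X'=X+(1+V)h,\qquad\mathbb P[V\ne0]\le\|P-P_h\|,$$
for a real random variable $V$.

Let $J$ be independent and uniform on $\{1,\dots,d-k\}$, and put $V_j=V1_{\{J=j\}}$. Then $\mathbb P[V_j\ne0]<\delta$. For $M>0$, let $\mu$ be the law of
$$(X,\ X',\ X+MV_1h,\ \dots,\ X+MV_{d-k}h).$$
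This vector has at most $d+1$ components. It is an affine function of $(X,V_1,\dots,V_{d-k})$, so $\mu\in\mathcal G$. Its first two marginals equal $P$, and the others are at distance less than $\delta$ from $P$. Every $y\in\operatorname{aff}\mu$ satisfies
$$y_1-y_0=h+\frac1M\sum_{j=1}^{d-k}(y_{j+1}-y_0).$$
Lemma 1 therefore gives $|h|\le2b+(d-k)(B+b)/M$. Letting $M\to\infty$ proves (8), and with it the second assertion of the theorem.

If $\beta(t,P,\theta)=0$, fix a guarantee $(1,\delta)$. Translation is continuous in $L^1$, so some $h\ne0$ parallel to $\operatorname{aff}P$ has $\|P-P_h\|<\delta$. Then (8) gives $|h|\le2b$ for every $b>0$, which is impossible. □

**Proof of Theorem 4.** We may assume that $\theta=0$ and that the line is the first coordinate axis.

(i) Symmetry and unimodality give $\|P-P_h\|=2F(|h|/2)-1$. Now apply Theorem 3.

(ii) By the centerpoint theorem, a sample Tukey median has depth at least $1/(d+1)$; see Donoho and Gasko [4]. It therefore lies in no closed halfspace of smaller empirical mass.

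Let $b>F^{-1}(d/(d+1))$ and $\gamma>0$. The halfspaces $\{\pm x_1\ge b\}$ and $\{\pm x_j\ge\gamma\}$, $j\ge2$, have mass less than $1/(d+1)$ under $P$. The same then holds for all laws near $P$. By (5), $\beta^2\le b^2+(d-1)\gamma^2$, so $\beta\le F^{-1}(d/(d+1))$.

Given $\delta<1/(d+1)$, choose $B>1$ with $P[|x|\ge B-1]+\delta<1/(d+1)$. If $\rho(P,Q)<\delta$, then $Q[|x|\ge B]<1/(d+1)$. With probability tending to one, all points outside the ball of radius $B$ then have sample depth less than $1/(d+1)$. Hence $\epsilon^*\ge1/(d+1)$, and (i) gives equality for $\beta$.

(iii) The lower bound follows from (i) and Theorem 1. Let $b$ exceed the stated maximum, and put $p=(1-\epsilon)/2$. Then $1-F(b)<p$ and $\epsilon<p$. Choose $\gamma>0$, then $s\in(0,\min(b,\epsilon))$ satisfying (6), and then $B>\max(b,1)$, so that
$$\epsilon+\gamma\le p-\gamma,\qquad1-F(b-s)+s\le p-\gamma,\qquad1-F(B-1)\le\gamma .$$
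Let $\omega$ equal $b$ on $[0,s)$, $B$ on $[s,\epsilon)$, and $\infty$ elsewhere. By Proposition 1, it suffices to show that $\omega$ is admissible.

Suppose that (2) fails for some $\mu\in\mathcal G$. Put $r_i=\rho(P,\mu_i)$, $I=\{i:r_i<\epsilon\}$, and let $Y$ have law $\mu$. Separating the projection of $\operatorname{aff}\mu$ from the compact product of balls gives vectors $u_i$ and a constant $c$ with
$$\sum_{i\in I}\langle u_i,Y_i\rangle=c>\sum_{i\in I}\omega(r_i)|u_i|\quad\text{almost surely.}$$
So the events $E_i=\{\langle u_i,Y_i\rangle>\omega(r_i)|u_i|\}$, $i\in I$, have a union of probability one.

Every halfplane at distance $r>0$ from the origin has $P$-mass at most $1-F(r)$. Hence $\mathbb P(E_i)\le p-\gamma$ if $r_i<s$, and $\mathbb P(E_i)\le\epsilon+\gamma$ if $s\le r_i<\epsilon$. By (6), at least one of the three indices has $r_i\ge s$. The probabilities thus add up to at most $2(p-\gamma)+\epsilon+\gamma=1-\gamma$, a contradiction. □

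**Proof of Theorem 5.** Identify the line with $\mathbb R$, with $\theta=0$. Puccetti, Rigo, Wang and Wang [14, Theorem 4.2] proved that, for $n\ge2$, there are $n$ standard Cauchy variables with constant average $c$ if and only if $|c|\le\log(n-1)/\pi$. With $n=d+1$ and $c=(\log d)/\pi$, their joint law is a flat coupling. Every point of its affine hull has average $c$, so $\kappa\ge c$.

For the reverse inequality we use their trimming argument, with weights. Let $(X_0,\dots,X_d)$ be a flat coupling whose affine hull is at distance $c>0$ from the origin in the maximum norm. By duality, $\sum_ia_iX_i=c$ almost surely for some $a_i$ with $\sum_i|a_i|=1$. After changing signs of variables and dropping zero terms, we may assume that all $a_i>0$.

For $0<\alpha<1/(d+1)$, the event $E=\{X_i\le\cot\pi\alpha\text{ for all }i\}$ has probability at least $1-(d+1)\alpha$. On $E$, the linear relation also bounds each $X_i$ from below. Since $\mathbb P[X_i>\cot\pi s]=s$,
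$$c=\sum_ia_i\,\mathbb E[X_i\mid E]\le\frac1{1-(d+1)\alpha}\int_\alpha^{1-d\alpha}\cot\pi s\,\mathrm ds=\frac{\log(\sin\pi d\alpha/\sin\pi\alpha)}{\pi(1-(d+1)\alpha)} .$$
The right side tends to $(\log d)/\pi$ as $\alpha\to0$. □

**Proof of Theorem 6.** The equality $\kappa(P,\theta)=0$ says that the affine hull of every flat coupling contains $(\theta,\dots,\theta)$. This property is affine invariant. We may thus regard $P$ as an orthogonally invariant law on $\mathbb R^k$, with $\theta=0$.

(i) Suppose that the affine hull of some flat coupling misses the origin. Keep a minimal set of components with this property, label them $X_0,\dots,X_a$, and let $H$ be the affine hull of their joint law. Let $H_0$ be its direction space and $m=\dim H\le d$. Each coordinate maps $H$ onto $\mathbb R^k$, so $K_i=\{v\in H_0:v_i=0\}$ has dimension $m-k$.

Clearly $a\ge1$. If $a=1$, there is a relation $\langle u_0,X_0\rangle+\langle u_1,X_1\rangle=1$. The law of $\langle u_0,X_0\rangle$ is then symmetric about both $0$ and $1$, which is impossible. So $a\ge2$.

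We claim that $K_0,\dots,K_a$ span $H_0$. Otherwise some nonconstant affine function on $H$ is constant along every $K_i$. Its value at $(X_0,\dots,X_a)$ can be written as
$$W=\langle u_i,X_i\rangle+w_i,\qquad u_i\ne0,$$
for every $i$. The law of $W$ is symmetric about each $w_i$, so these numbers coincide, and we may take them to be zero. Choose $M$ so that $E=\{|W|\le M\}$ has positive probability.

For $U$ uniform on the unit sphere of $\mathbb R^k$, we have $\mathbb P[|U_1|\le s]\le C_ks$ for all $s>0$. Conditioning on $|X_i|$ gives $\mathbb E[|X_i|1_E]\le C_kM/|u_i|<\infty$. By symmetry, $\mathbb E[X_i\mid E]=0$ for every $i$. A conditional mean lies in $H$, so $0\in H$. This contradiction proves the claim.

By minimality, for each $j$ there is a point $p^j\in H$ whose only nonzero component is the $j$th. The differences of these points span a space $D\subseteq H_0$ of dimension $a$. The space $K_i$ contains the differences of the $p^j$ with $j\ne i$, so $\dim(K_i\cap D)\ge a-1$. Therefore $e=m-k-(a-1)$ is nonnegative, and each $K_i$ has an image of dimension at most $e$ in $H_0/D$. By the claim,
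$$k-1+e=m-a\le(a+1)e .$$
Thus $ae\ge k-1$, and $d\ge m=k-1+a+e\ge d(k)$.

(ii) Let $a,e$ attain the minimum in (4), and put $m=d(k)$. Write $\mathbb R^m=\mathbb R^a\times\mathbb R^{k-1+e}$, and let $p^0,\dots,p^a$ be the vertices of a simplex in the first factor. Let $D_i\subset\mathbb R^a$ be the direction space of the facet opposite $p^i$. Since $(a+1)e\ge k-1+e$, there are subspaces $E_0,\dots,E_a$ of dimension $e$ that together span the second factor.

The spaces $K_i=D_i\times E_i$ have dimension $m-k$. They span $\mathbb R^m$, because $a\ge2$. So there are linear maps $M_i$, with range in $K_i$, whose sum is the identity.

Let $L_i:\mathbb R^m\to\mathbb R^k$ be linear, with orthonormal rows and kernel $K_i$. The vector $v_i=L_ip^j$ is the same for all $j\ne i$. The facet hyperplanes of a simplex have no common point, so
$$\text{no }z\in\mathbb R^m\text{ satisfies }L_iz=v_i\text{ for all }i. \tag{9}$$

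Let $q_0$ be the standard Student density on $\mathbb R^m$ with $\nu$ degrees of freedom. Its image under each $L_i$ is $P$. Define
$$R(x)=x\int_0^1q_0(sx)s^{m-1}\,\mathrm ds,\qquad g_j=\operatorname{div}(M_jR).$$
The field $R$ is smooth and $\operatorname{div}R=q_0$, so $\sum_jg_j=q_0$.

For $x\ne0$ we have $R(x)=x|x|^{-m}G(|x|)$, where $G(r)$ is a constant multiple of the $q_0$-mass of the ball of radius $r$. The functions $G$, $rG'$ and $r^2G''$ are bounded for $r\ge1$. Hence
$$|R|\le C(1+|x|)^{1-m},\qquad|g_j|\le C(1+|x|)^{-m},\qquad|\nabla g_j|\le C(1+|x|)^{-m-1}. \tag{10}$$
In particular, each $g_j$ is integrable over every translate of every $K_i$.

The field $M_iR$ is tangent to the translates of $K_i$. Within one of them, its flux through a sphere of radius $r$ is $O(r^{1-m}r^{m-k-1})=O(r^{-k})$. By the divergence theorem, $g_i$ integrates to zero over every translate of $K_i$.

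Now put
$$q(x)=\sum_{j=0}^ag_j(x-sp^j).$$
By (10), $|q-q_0|\le C's(1+|x|)^{-m-1}$ for $0<s\le1$. Since $\nu\le1$, the density $q_0$ is bounded below by a positive multiple of $(1+|x|)^{-m-1}$. Fix $s>0$ small enough that $q\ge q_0/2$.

For fixed $i$, let $I_j(u)$ be the integral of $g_j$ over $\{L_ix=u\}$. Since $I_i=0$, the integral of $q$ over this set is
$$\sum_jI_j(u-sL_ip^j)=\sum_jI_j(u-sv_i).$$
The right side is the density of $P$ at $u-sv_i$. Thus $q$ is a probability density, and if $Z$ has density $q$, each $X_i=L_iZ-sv_i$ has law $P$.

The joint law of $X_0,\dots,X_a$ has dimension at most $m\le d$ and at most $d+1$ components, so it is a flat coupling. By (9), its affine hull misses the origin. □

## 4. Final remarks

The passage from invertible to singular maps by continuity is the starting point of Dudley [6]. Lemma 1 is a version of it at a single law, for arbitrary procedures. Virta [16] obtains related impossibility results for scatter functionals under the assumption of equivariance for all singular maps. Ellis [8] studied instability of regression estimators near degenerate data at fixed sample size.

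Several of our devices have classical relatives. The functional (3) combines the Helly argument behind centerpoints [4] with the idea of projection estimates, for which see Adrover and Yohai [1]. The overlap of two translates, used for Theorem 3, is familiar from minimax bias theory [10]. Dividing an exceptional event among several coordinates is akin to the propagation of outliers described by Alqallaf, Van Aelst, Yohai and Zamar [2]. Continuity of the Tukey median was studied by Mizera and Volauf [12].

The heavy-tailed phenomenon goes back to Simons [15] and to Chen and Shepp [3], who found symmetric Cauchy variables whose centers do not add. The number $(\log d)/\pi$ comes from [14]. Theorems 1 and 5 show that it is a minimax constant of robust estimation. Example 2.6 of [14] also gives a purely atomic law with two different constant averages of three copies, so the condition $\kappa=0$ in Theorem 2 can fail for every $\theta$. Whitmeyer [17] recently determined how large the coordinate marginals must be to fix the expectation of a sum. Theorem 6 concerns arbitrary projections with a prescribed elliptical law, and has a different threshold.

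Our lower bounds allow the sample size from which robustness holds to depend on $Q$, while the procedures we construct satisfy the uniform definition. Those procedures are tailored to the given $P$ and $\theta$, and we make no claim about their efficiency or computation. For degenerate laws that are neither purely atomic nor absolutely continuous on their affine hulls, Theorem 1(ii) is an exact criterion, but we have not made it more explicit. We also leave open the exact tradeoff between residual bias and breakdown point for $d\ge3$ and $\epsilon<1/(d+1)$.
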